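# Linear convergence of the adaptive algorithm with standard inner solvers for indefinite bound constrained quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the chopped gradient algorithm of Bielschowsky, Friedlander, Gomes, Martínez and Raydan, who proved that it has a stationary limit point. We show that the whole sequence converges R-linearly to a stationary point if the quadratic is bounded below on the box and the steps within the faces satisfy two conditions. The Hessian may be indefinite or singular, the limit may be degenerate, and the parameter of the leaving test is arbitrary. The conditions hold for conjugate gradients stopped at the boundary and for Cholesky steps on positive definite faces. They also hold, even on indefinite faces, for gradient methods with retards that have a cap on the steplength and a steepest descent restart.

On a bounded box, the first two strategies reduce the projected gradient to $\varepsilon$ in $O(1/\varepsilon)$ iterations. The constant is exponential in the dimension, but independent of the conditioning and of the linear term. Examples in four variables show that the order $1/\varepsilon$ is attained and that convergence need not be faster than linear.

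**Key words.** Quadratic programming, active set methods, conjugate gradients, gradient with retards, linear convergence, complexity.

**AMS subject classifications.** 65K10, 90C20, 90C26

## 1 Introduction

Large bound constrained quadratic programs are often solved one face at a time. An unconstrained method works in the current face until a test indicates that some bounds should be released. In the adaptive algorithm of Bielschowsky, Friedlander, Gomes, Martínez and Raydan [4], the test depends on a parameter $\eta\in(0,1)$, and faces are left along the chopped gradient of [12]. No estimate of the norm of the Hessian is needed.

The main theorem of [4] (Theorem 2.2 there) states that one limit point is stationary, and that all of them are if the problem is convex. It gives neither convergence of the iterates nor a rate. The closest related results that we know are the following.

(a) For strictly convex problems, Dostál [9] proved finite termination when $\eta$ is large relative to the condition number. Dostál and Schöberl [11] obtained a linear rate by adding projection steps whose length depends on the norm of the Hessian. See [10] for semidefinite Hessians, and [17] for a recent descent method for convex problems with a linear rate under strict complementarity.

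(b) Related methods for nonconvex quadratics appear in [8, 21]. To our knowledge, their guarantees in the nonconvex case concern limit points or optimality measures.

(c) Luo and Tseng [20] proved linear convergence of matrix splitting methods, including gradient projection, without convexity. Their analysis and the general theories in [1, 3] require every step to satisfy a sufficient decrease or angle condition. The algorithm of [4] enforces no such condition within the faces.

(d) For smooth functions, Birgin, Grapiglia and Marcondes [5] proved an $O(n\varepsilon^{-2})$ bound for a method with a leaving test of the same type, and $O(n|\log\varepsilon|\varepsilon^{-3/2})$ using cubic regularization. For quadratics, Ye's interior point method [24] has nearly linear dependence on $1/\varepsilon$, for another optimality measure, and is polynomial in $n$.

(e) The convergence theory of the Barzilai–Borwein method and of gradient methods with retards on quadratics, without line searches, assumes convexity [7, 13, 14, 18, 22, 23].

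Keeping the leaving test and the leaving step of [4], we prove the following for every $\eta\in(0,1)$, in exact arithmetic.

(1) If the quadratic is bounded below on the box and conditions (A1) and (A2) of Section 2 hold, the iterates converge R-linearly to a stationary point. Infinite bounds are allowed. Under the hypotheses of [4] alone this conclusion is false.

(2) The conditions hold for the three families of inner methods of [4], implemented as in Section 4. In particular, gradient methods with retards can be used on indefinite faces if they have a steplength cap and a restart.

(3) On a bounded box, with conjugate gradient or Cholesky steps, $O(n^23^n/\varepsilon)$ iterations give a projected gradient of norm at most $\varepsilon$, whatever the conditioning. The dependence on $\varepsilon$ is logarithmic if no principal minor of the Hessian vanishes. With at most one negative eigenvalue, the bound is $O(n\varepsilon^{-3/2})$ plus a term independent of $\varepsilon$.

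(4) For conjugate gradients, the order $1/\varepsilon$ is attained, and so is the order of our asymptotic rate in the condition number.

Section 2 contains the algorithm and the convergence theorem, and Section 3 the complexity bounds. The inner methods are analyzed in Section 4 and the examples in Section 5. Section 6 collects some conclusions.

## 2 The model algorithm and its convergence

The problem is

$$\text{Minimize } \Psi(x)=\tfrac12x^THx+b^Tx\quad\text{subject to } x\in\Omega=\{x\in\mathbb R^n\mid l\le x\le u\},\tag{2.1}$$

where $H$ is symmetric and $-\infty\le l_i<u_i\le\infty$. We assume throughout that $\Psi$ is bounded below on $\Omega$. Norms are Euclidean.

Put $\gamma=\min_i(u_i-l_i)$ and take $L>0$ with $\|H\|\le L$. Let $\mu$ be the smallest positive eigenvalue among all principal submatrices of $H$, with $\mu=L$ if there is none.

A variable is *free* at $x$ if $l_i<x_i<u_i$. An open *face* $F$ consists of the points of $\Omega$ with a given set of active bounds, so there are at most $3^n$ faces. We write $\bar F$ for the closure, $[F]$ for the affine hull, and $H_F$ for the submatrix of $H$ on the free variables.

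Let $g=-\nabla\Psi$. The *internal gradient* $g_I(x)$ agrees with $g(x)$ on the free variables and vanishes elsewhere. The *chopped gradient* $g_C(x)$ has components $\max\{g_i(x),0\}$ if $x_i=l_i$, $\min\{g_i(x),0\}$ if $x_i=u_i$, and $0$ otherwise. The *projected gradient* is $g_P=g_I+g_C$, and $x$ is *stationary* if $g_P(x)=0$. For $x,y\in\Omega$,

$$g(x)^T(y-x)\le g_P(x)^T(y-x),\tag{2.2}$$

$$\Psi(x)-\Psi(y)=\tfrac12\,(g(x)+g(y))^T(y-x).\tag{2.3}$$

Call $F$ *consistent* if the restriction of $\Psi$ to $[F]$ has a stationary point. On an inconsistent face, the component of $g_I$ in $\ker H_F$ is a nonzero constant. Hence there is $\varepsilon_0>0$ such that $\|g_I\|\ge\varepsilon_0$ on all inconsistent faces.

**Algorithm 2.1** ([4]). Fix $\eta\in(0,1)$ and $x^0\in\Omega$. Stop if $g_P(x^k)=0$. Otherwise let $F$ be the face of $x^k$.

*Step 1 (leaving iteration).* If

$$\|g_C(x^k)\|>\eta\|g_P(x^k)\|,\tag{2.4}$$

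let $x^{k+1}$ minimize $\Psi$ on the feasible part of the half-line $x^k+t\,g_C(x^k)$, $t\ge0$.

*Step 2 (inner iteration).* If (2.4) fails, choose $x^{k+1}\in\bar F$ with $\Psi(x^{k+1})<\Psi(x^k)$.

Our Step 2 merges Steps 2 and 3 of [4]. We use the notation

$$s^k=x^{k+1}-x^k,\quad d_k=\Psi(x^k)-\Psi(x^{k+1}),\quad \pi_k=\|g_P(x^k)\|,\quad m_k=\min_{j\le k}\pi_j .$$

A leaving iteration always changes the face. An inner iteration keeps the face or lowers its dimension, and it satisfies

$$\|g_I(x^k)\|^2\ge(1-\eta^2)\pi_k^2.\tag{2.5}$$

We ask that the following hold for some $\Theta>0$ and some integer $M\ge1$. The algorithm does not need to know these constants.

**(A1)** At every inner iteration in a consistent face, $\|s^k\|\le\Theta\,(\pi_k+d_k/m_k)$.

**(A2)** If $x^k,\dots,x^{k+M}$ lie in one face, then $\min_{k\le j<k+M}\pi_j^2\le\Theta\,(\Psi(x^k)-\Psi(x^{k+M}))$.

Under (A1), a step comparable to the gradient may give an arbitrarily small decrease. A longer step must have a slope comparable to the smallest gradient seen so far. Some methods also satisfy the next condition, which by (2.5) implies (A2) with $M=1$.

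**(A3)** If $x^k$ and $x^{k+1}$ lie in one face, then $d_k\ge\|g_I(x^k)\|^2/(2L)$.

Our first lemma is a variant of Lemma 2.1 of [4].

**Lemma 2.1** *If $y$ minimizes $\Psi$ on the feasible part of a half-line issuing from $x\in\Omega$, then $\Psi(x)-\Psi(y)\ge\frac12g(x)^T(y-x)$. At every leaving iteration,*

$$d_k\ge\frac\eta2\,\pi_k\|s^k\|\ge\frac{\eta^2}2\,\pi_k\min\{\gamma,\pi_k/L\}.\tag{2.6}$$

**Proof.** Minimality gives $g(y)^T(y-x)\ge0$, so the first claim follows from (2.3). At a leaving iteration it yields $d_k\ge\frac12\|g_C(x^k)\|\,\|s^k\|$. If a bound stops the step, some variable crosses its whole interval and $\|s^k\|\ge\gamma$. Otherwise $t=\|g_C\|^2/g_C^THg_C\ge1/L$. Now use (2.4). $\square$

The next lemma is a Łojasiewicz inequality with exponent $1/2$. Such inequalities are known for quadratic programs [19, 20]. We prove the form that we need, which involves only the internal gradient.

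**Lemma 2.2** *For every $v\in\mathbb R$ there is $\delta>0$ such that*

$$\|g_I(x)\|^2\ge2\mu\,(\Psi(x)-v)\quad\text{whenever } x\in\Omega \text{ and } v<\Psi(x)\le v+\delta .$$

**Proof.** It suffices to find $\delta$ for each face $F$. If $F$ is inconsistent, take $\delta=\varepsilon_0^2/(2\mu)$.

Otherwise let $v_F$ be the value of $\Psi$ at a stationary point on $[F]$. Let $a_i(x)$ be the coordinates of $g_I(x)$ in an orthonormal eigenbasis of $H_F$, with eigenvalues $\lambda_i$. For $x\in F$,

$$\Psi(x)-v_F=\sum_{\lambda_i\ne0}\frac{a_i(x)^2}{2\lambda_i}.$$

If $v_F\le v$, discard the negative terms to get $\Psi(x)-v\le\|g_I(x)\|^2/(2\mu)$.

If $v_F>v$, take $\delta\le(v_F-v)/2$. At the points in question the sum is then at most $-(v_F-v)/2$. This bounds $\|g_I(x)\|$ below by a positive number independent of $\delta$, and it remains to decrease $\delta$. $\square$

For an infinite sequence put $\Delta_k=\Psi(x^k)-\lim_j\Psi(x^j)$. These numbers are positive and decrease to zero. We can now state the main result.

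**Theorem 2.1** *Assume (A1) and (A2). Either Algorithm 2.1 stops at a stationary point, or there are a stationary point $x^*$ of (2.1) and constants $C>0$ and $\rho\in(0,1)$ such that*

$$\|x^k-x^*\|+\|g_P(x^k)\|\le C\rho^k\quad\text{for all }k.$$

*In the second case, if (A3) also holds, then for all large $k$*

$$\Delta_{k+n+1}\le(1-\eta^2\mu/L)\,\Delta_k.\tag{2.7}$$

**Proof.** Suppose that the sequence is infinite. Since $d_k\to0$, (2.6) gives

$$d_k\ge\eta^2\pi_k^2/(2L)\quad\text{at leaving iterations with $k$ large.}\tag{2.8}$$

By Lemma 2.2,

$$\pi_k^2\ge\|g_I(x^k)\|^2\ge2\mu\Delta_k\quad\text{for $k$ large.}\tag{2.9}$$

The finitely many $\pi_j$ not covered by (2.9) are positive, and $\Delta_k$ decreases to zero. So $m_k^2\ge2\mu\Delta_k$ for large $k$. Since $d_k\le\Delta_k$,

$$d_k/m_k\le\sqrt{\Delta_k/(2\mu)}\quad\text{for $k$ large.}\tag{2.10}$$

*The values decrease geometrically.* Let $W=(n+1)M$. We claim that there is $C_1$ such that, for every large $k$, some $j\in[k,k+W)$ satisfies

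$$\pi_j^2\le C_1(\Delta_k-\Delta_{k+W}).\tag{2.11}$$

If this range contains a leaving iteration, use (2.8). If not, at most $n$ of its iterations change the face. One of its $n+1$ groups of $M$ consecutive iterations then keeps the face, and (A2) applies. This proves the claim.

By (2.9), $\pi_j^2\ge2\mu\Delta_{k+W}$. Hence $\Delta_{k+W}\le C_1\Delta_k/(C_1+2\mu)$, and $\sqrt{\Delta_k}=O(\rho^k)$ for some $\rho<1$.

*Small gradients propagate.* Put $e_k=\pi_k+\sqrt{\Delta_k}$. We claim that there is $C_2\ge1$ such that, for large $k$,

$$e_k<\varepsilon_0\quad\Longrightarrow\quad\|s^k\|+e_{k+1}\le C_2e_k.\tag{2.12}$$

Indeed, the face of $x^k$ is then consistent. So (A1) or (2.6), together with (2.10), gives $\|s^k\|=O(e_k)$.

A variable that is free at $x^{k+1}$ either was free at $x^k$ or has just moved along $g_C(x^k)$. On such variables $g(x^k)$ and $g_P(x^k)$ agree. Therefore

$$\|g_I(x^{k+1})\|\le\pi_k+L\|s^k\|=O(e_k).$$

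If iteration $k+1$ is inner, (2.5) gives $\pi_{k+1}=O(e_k)$. If it is a leaving iteration, (2.8) gives $\pi_{k+1}\le\sqrt{2L\Delta_k}/\eta$. This proves (2.12).

*The iterates converge.* The index $j$ in (2.11) has $e_j\le(1+\sqrt{C_1})\sqrt{\Delta_k}$. For large $k$ this bound is below $\varepsilon_0C_2^{-W}$, so (2.12) applies successively at $j,\dots,k+W$. Thus

$$\|s^{k+W}\|+e_{k+W+1}\le C_2^{W+1}(1+\sqrt{C_1})\sqrt{\Delta_k}.$$

It follows that $\|s^k\|$ and $\pi_k$ are $O(\rho^k)$. So $x^k$ has a limit $x^*$, and $\|x^k-x^*\|=O(\rho^k)$. Passing to the limit in (2.2) gives $g(x^*)^T(y-x^*)\le0$ for all $y\in\Omega$, so $x^*$ is stationary.

Finally, assume (A3). Among any $n+1$ consecutive iterations there is one, say $j$, that is a leaving iteration or keeps the face. For large $j$, (2.8), (A3) and (2.9) give $d_j\ge\eta^2\mu\Delta_j/L$. This implies (2.7). $\square$

The identification theorem of [4] now extends to nonconvex problems by the usual argument [6].

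**Corollary 2.1** *Assume (A1) and (A2), and let the sequence be infinite, with limit $x^*$. Let $F_k$ be the face of $x^k$. For large $k$, the point $x^*$ belongs to $\bar F_k$ and is stationary for $\Psi$ on $[F_k]$. If $x^*$ is nondegenerate, that is, $g_i(x^*)\ne0$ for all its nonfree variables, then $x^*\in F_k$ for large $k$.*

**Proof.** For large $k$, every bound active at $x^k$ is active at $x^*$. Since $\pi_k\to0$, a variable with $g_i(x^*)\ne0$ is not free at $x^k$ for large $k$. $\square$

**Remark.** The inner method of [4] is only required to have *Property C*: its sequence has a stationary limit point with a lower value, or its values tend to $-\infty$. This is too weak for Theorem 2.1.

Take $\Psi=x_1x_2$ on $[-2,2]^2$, with $x^k=(2^{-k},2^{-k})$ for even $k$ and $x^k=(1,4^{-k})$ for odd $k$. The values $4^{-k}$ decrease, Property C holds, and (A2) holds with $M=2$. Yet the limit point $(1,0)$ is not stationary. So (A1) cannot be omitted.

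## 3 Bounds on the number of iterations

In this section $\Omega$ is bounded, with diameter $D$. Put

$$c=\tfrac12\min\{\eta^2,1-\eta^2\}\le\tfrac14,\qquad \ell_k=\min\{\gamma,\pi_k/L\},\qquad K=\{k\mid d_k\ge c\,\pi_k\ell_k\}.$$

By (2.6), $K$ contains every leaving iteration, whatever the inner method. Let $N(\varepsilon)$ be the number of $k\in K$ with $\pi_k>\varepsilon$.

Adding up the decreases, as in [4, 5], shows that the squares $\pi_k^2$, $k\in K$, are summable. We show that the $\pi_k$ themselves are summable. The reason is that a quadratic is almost constant on the almost stationary points of a face. This is an elementary case of Yomdin's quantitative Sard principle [25]. Summability of gradients, with constants depending on the function, is known for the unconstrained gradient method on definable functions [16].

**Theorem 3.1** *Let $\Omega$ be bounded and $0<\varepsilon\le\gamma L$. Every run of Algorithm 2.1 has the following properties.*

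*(a) For all $H$ and $b$,*

$$\sum_{k\in K}\ell_k\le\frac{18\,n\,3^nD}{c},\qquad\text{and hence}\qquad N(\varepsilon)\le\frac{18\,n\,3^n}{c}\,\frac{LD}{\varepsilon}.$$

*(b) If all eigenvalues of all principal submatrices of $H$ have modulus at least $\sigma>0$, then*

$$N(\varepsilon)\le\frac{18\,n\,3^nD}{c\gamma}+3^n\Big(1+\frac{8L}{c\sigma}\Big)\Big\lceil\log_2\frac{\gamma L}{\varepsilon}\Big\rceil.$$

*(c) If $H$ has at most one negative eigenvalue, counted with multiplicity, then*

$$N(\varepsilon)\le\frac{\Psi(x^0)-\min_\Omega\Psi}{cL\gamma^2}+\frac{27}{c}\Big(\frac{LD}{\varepsilon}\Big)^{3/2}.$$

**Proof.** (a) Fix a face $F$. For $e>0$, let $\omega(e)$ be the supremum of $\Psi(x)-\Psi(y)$ over the points $x,y\in F$ at which $\|g_P\|\le e$. Put $\omega(e)=0$ if there are none.

Take $\lambda_i$ and $a_i$ as in the proof of Lemma 2.2, and put $G_i=\sup_F|a_i|$. For such $x$ and $y$, let $t_i$ be the coordinates of $y-x$ in the eigenbasis. Then $a_i(x)-a_i(y)=\lambda_it_i$ and, by (2.3),

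$$\Psi(x)-\Psi(y)=\sum_i\tfrac12(a_i(x)+a_i(y))\,t_i .$$

The $i$-th term is at most $G_iD$. If $e<G_i/2$, the inequality $G_i\le e+|\lambda_i|D$ gives $|\lambda_i|>G_i/(2D)$. In that case $|t_i|\le2e/|\lambda_i|\le4eD/G_i$, and the term is at most $4e^2D/G_i$. Therefore

$$\frac{\omega(e)}e\le D\sum_{G_i>0}\min\Big\{\frac{G_i}e,\frac{4e}{G_i}\Big\}.$$

Let $e$ run over all integer powers of $2$. For each $i$ the minima form two geometric series with ratio $1/2$ and leading term at most $2$. Thus

$$\sum_e\omega(e)/e\le8nD.\tag{3.1}$$

Let $K(e)$ be the set of $k\in K$ with $x^k\in F$ and $e/2<\pi_k\le e$. It is finite, since its members give decreases bounded away from zero. By monotonicity, the $d_k$ of all its members except the last add up to at most $\omega(e)$. The corresponding $\ell_k$ therefore add up to at most $2\omega(e)/(ce)$. By (3.1), these contributions total at most $16nD/c$.

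It remains to count the last member of each $K(e)$. Those with $e\le2LD$ contribute at most $\sum_{e\le 2LD} e/L\le4D$. Those with $e>2LD$ have $\pi_k>LD$. Since $g_P$ is $L$-Lipschitz on $F$, any two such values have ratio less than $2$. So at most two of these sets are nonempty, and they contribute at most $2\gamma\le2D$.

The face contributes at most $16nD/c+6D\le18nD/c$ in all. Summing over the faces gives the first bound. The second follows because $\pi_k>\varepsilon$ implies $\ell_k\ge\varepsilon/L$.

For (b) and (c), let $e$ run over the numbers $2^{-j}\gamma L>\varepsilon$, $j\ge0$. There are $\lceil\log_2(\gamma L/\varepsilon)\rceil$ of them. Let $n_e$ be the number of $k\in K$ with $e/2<\pi_k\le e$. Each such $k$ has $d_k\ge ce^2/(4L)$. Suppose that $\{x\in\Omega\mid\|g_P(x)\|\le e\}$ splits into $p$ parts, on each of which $\Psi$ varies by at most $\omega$. Then, as above,

$$n_e\le p\,\big(1+4L\omega/(ce^2)\big).\tag{3.2}$$

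(b) Split by faces. Two points of one part satisfy $\|x-y\|\le2e/\sigma$, so (2.3) allows $\omega=2e^2/\sigma$ in (3.2). The indices with $\pi_k>\gamma L$ are counted by (a).

(c) Let $v$ be a unit eigenvector for the least eigenvalue of $H$. If $\|g_P(x)\|\le e$ and $y\in\Omega$, (2.2) gives

$$\Psi(x)-\Psi(y)\le eD+\tfrac L2\,(v^T(y-x))^2.$$

Split into slabs orthogonal to $v$ of width $\sqrt{2eD/L}$. With $R=LD/e\ge1$, we have $p\le2\sqrt R$ and may take $\omega=2eD$. So $n_e\le17R^{3/2}/c$, and summing over $e$ gives the second term. Each $k\in K$ with $\pi_k>\gamma L$ has $d_k\ge cL\gamma^2$, which gives the first. $\square$

**Corollary 3.1** *Let $\Omega$ be bounded and assume (A3). The first index $T(\varepsilon)$ at which $\pi_k\le\varepsilon$ satisfies $T(\varepsilon)\le(n+1)(N(\varepsilon)+1)$.*

**Proof.** By (A3) and (2.5), the iterations that keep the face belong to $K$. So every iteration outside $K$ lowers the dimension, and at most $n$ of these occur in succession. $\square$

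## 4 Methods within the faces

A *visit* is a maximal string of consecutive iterates in one face $F$. At the beginning of each visit, one of the three methods below is chosen and started afresh. We identify vectors parallel to $[F]$ with their free components and write $A=H_F$.

Let $z\in[F]$ be infeasible, with $\Psi(z)<\Psi(x^k)$, and let $P$ be the projection onto $\Omega$. A *projected point* for $z$ is any point $P(x^k+t(z-x^k))$, $0<t\le1$, that lies in $\bar F\setminus F$ and has a lower value than $x^k$. Its distance from $x^k$ is at most $\|z-x^k\|$. If $A$ is positive semidefinite, the first boundary point of the segment from $x^k$ to $z$ qualifies.

**(CG) Conjugate gradients [15].** Let $r_j$ be the internal gradient at the $j$-th iterate of the visit. Put $p_0=r_0$ and $p_j=r_j+\beta_jp_{j-1}$, where $\beta_j=\|r_j\|^2/\|r_{j-1}\|^2$. The next iterate minimizes $\Psi$ on the feasible part of the half-line along $p_j$. If $A$ is positive semidefinite and the unconstrained line minimizer exists but is infeasible, any projected point for it may be taken instead.

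**(D) Direct method**, for $A$ positive definite. Compute $z=x^k+A^{-1}g_I(x^k)$. Take $z$ if it is feasible, and a projected point otherwise.

**(GR) Gradient method with retards [13].** Fix an integer $m\ge0$ and any $\tau_{\min}>0$. Starting from the first point of the visit, generate in $[F]$ the sequence

$$z_{j+1}=z_j+\frac{r_j}{\tau_j},\qquad \tau_j=\max\Big\{\tau_{\min},\ \frac{r_{\nu(j)}^TAr_{\nu(j)}}{\|r_{\nu(j)}\|^2}\Big\}.\tag{4.1}$$

Here $r_j$ is the negative gradient of $\Psi$ on $[F]$ at $z_j$, and $\max\{0,j-m\}\le\nu(j)\le j$. If $x^k=z_i$, the trial point is the first later $z_j$ with a lower value. Take it if it is feasible, and take a projected point otherwise. If no projected point is found, make one (CG) step along $g_I(x^k)$ and restart (4.1).

The cap $1/\tau_{\min}$ on the steplength need not be related to $\|H\|$. In [4] these methods are used only when $\Psi$ is bounded below on $[F]$. In that case the quotients in (4.1) are at least $\mu$ and projected points exist, so both the cap and the restart can be omitted.

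We first show that (4.1) makes uniform progress on every quadratic. Put $\tau_{\max}=\max\{L,\tau_{\min}\}$. Call a sequence $z_{j+1}=z_j+r_j/\tau_j$ *admissible* if all $\tau_j$ lie in $[\tau_{\min},\tau_{\max}]$ and

$$\text{for each } j\ge m \text{ there is } i\in[j-m,j]\text{ with } r_i^TAr_i\le\tau_j\|r_i\|^2.\tag{4.2}$$

Every tail of (4.1) is admissible. If some $r_j$ vanishes, we continue the sequence as a constant.

The proof follows eigencomponents, as Raydan [22] did, and obtains uniformity by compactness, as is also done in [23]. The additional observation is that the lowest surviving eigencomponent asymptotically carries at least half of $\|r_j\|^2$ along a subsequence, whatever the signs of the eigenvalues.

**Lemma 4.1** *For every symmetric $A$ there is an integer $M$, depending only on $A$, $m$, $\tau_{\min}$ and $\tau_{\max}$, such that every admissible sequence satisfies*

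$$\min_{1\le j\le M}\Psi(z_j)\le\Psi(z_0)-\|r_0\|^2/M .$$

**Proof.** Let $r_0\ne0$. We first prove that $\Psi(z_j)<\Psi(z_0)$ for some $j$. Denote by $r_j^\lambda$ the component of $r_j$ in $\ker(A-\lambda I)$. Then $r_{j+1}^\lambda=(1-\lambda/\tau_j)r_j^\lambda$, and

$$\Psi(z_j)-\Psi(z_0)=\sum_{\lambda\ne0}\frac{\|r_j^\lambda\|^2-\|r_0^\lambda\|^2}{2\lambda}-\|r_0^0\|^2\sum_{i<j}\frac1{\tau_i}.\tag{4.3}$$

Components with $\lambda\le0$ never shrink. So if $\inf_j\|r_j\|=0$, they are absent and (4.3) is negative for some $j$. Assume from now on that $\inf_j\|r_j\|>0$.

Let $a$ be the least eigenvalue whose component never vanishes. For large $j$ all lower components are zero, so (4.2) gives $\tau_j\ge a$. In fact $\tau_j>a$, because $r^a_{j+1}\neq0$. Put $\tau=\liminf\tau_j$, so that $\tau\ge a$ and $\tau>0$. By (4.2), there is a subsequence $J$ along which the weights $\|r_j^\lambda\|^2/\|r_j\|^2$ converge to numbers $w_\lambda$ with

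$$\sum_\lambda\lambda w_\lambda\le\tau.\tag{4.4}$$

If $a<\lambda<2\tau-a$, then $\limsup_j|\tau_j-\lambda|/(\tau_j-a)<1$. Consequently $\|r_j^\lambda\|/\|r_j^a\|\to0$ and $w_\lambda=0$. So (4.4) gives

$$aw_a+(2\tau-a)(1-w_a)\le\tau .$$

If $\tau>a$, this means that $w_a\ge1/2$. If $\tau=a$, (4.4) gives $w_a=1$. There are now three cases.

- If $a>0$, then $0<1-a/\tau_j\le1-a/\tau_{\max}$ for large $j$, so $r_j^a\to0$. Then $r_j\to0$ along $J$, which has been excluded.
- If $a=0$, then $r_j^a$ is constant and $r_j$ is bounded along $J$. The last term of (4.3) tends to $-\infty$, and so does $\Psi(z_j)$ along $J$.
- If $a<0$, then $\|r_j\|\to\infty$ and
$$\sum_{\lambda\ne0}\frac{w_\lambda}{\lambda}\le-\frac{w_a}{|a|}+\frac{1-w_a}{2\tau+|a|}<0 .$$
By (4.3), again $\Psi(z_j)\to-\infty$ along $J$.

This proves the first claim. The right side of (4.3) is a continuous function of $(r_0,\tau_0,\dots,\tau_{j-1})$, homogeneous of degree two in $r_0$. The argument above applies to it for every $r_0\neq 0$.

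Condition (4.2) is closed, so the admissible data $(r_0,\tau_0,\tau_1,\dots)$ with $\|r_0\|=1$ form a compact set in the product topology. Let $U_M$ be the subset on which (4.3) is less than $-1/M$ for some $j\le M$. These subsets are open, increase with $M$ and cover the set. Hence one of them is the whole set. $\square$

**Theorem 4.1** *Suppose that each visit uses (CG), (D) or (GR), with $m$ and $\tau_{\min}$ fixed. Then (A1) and (A2) hold, so Theorem 2.1 applies. If only (CG) and (D) are used, (A3) holds as well.*

**Proof.** There are finitely many faces, and the conditions persist when $\Theta$ or $M$ increases. So we may treat one method on one face.

*(CG).* A direction of nonpositive curvature leads to the boundary, since $\Psi$ is bounded below on $\Omega$. Thus, if iteration $k$ uses $p_j$, all earlier steps of the visit were unconstrained line minimizations with positive curvature. The identities of [15] need nothing more. They state that $r_0,\dots,r_j$ are orthogonal, that $p_{j-1}^TAp_j=0$, and that

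$$p_j=\|r_j\|^2\sum_{i\le j}r_i/\|r_i\|^2.$$

The $r_i$ are nonzero by (2.5), so $j<n$. Using (2.5) again,

$$\frac{r_j^Tp_j}{\|p_j\|}=\Big(\sum_{i\le j}\|r_i\|^{-2}\Big)^{-1/2}\ge\sqrt{\frac{1-\eta^2}{n}}\;m_k .$$

For a step along $p_j$, Lemma 2.1 now gives $\|s^k\|\le2\sqrt{n/(1-\eta^2)}\,d_k/m_k$.

If a projected point is used in a consistent face, then $A$ is positive semidefinite and $p_j$ lies in its range. Hence $\|s^k\|\le(r_j^Tp_j)\|p_j\|/p_j^TAp_j\le\pi_k/\mu$. This proves (A1).

For $j\ge1$, conjugacy gives $r_j^TAr_j=p_j^TAp_j+\beta_j^2p_{j-1}^TAp_{j-1}$. So $p_j^TAp_j\le L\|r_j\|^2$ for all $j\geq 0$. A step that stays in $F$ therefore has

$$d_k=\|r_j\|^4/(2p_j^TAp_j)\ge\|r_j\|^2/(2L),$$

which is (A3).

*(D).* Here $\|s^k\|\le\|z-x^k\|\le\pi_k/\mu$. A step that stays in $F$ has $d_k=\frac12g_I^TA^{-1}g_I\ge\|g_I\|^2/(2L)$.

*(GR).* Apply Lemma 4.1 to the tail that starts at $x^k=z_i$. The trial point $z$ is found within $M$ steps. Since $\|r_{j+1}\|\le(1+L/\tau_{\min})\|r_j\|$, we get $\|z-x^k\|=O(\pi_k)$. This gives (A1) for $z$ and for its projected points. Restart steps have been treated under (CG).

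Now let $x^k,\dots,x^{k+M}$ lie in $F$. If one of these iterations is a restart step, it satisfies the inequality in (A3), and (A2) follows from (2.5). Otherwise $x^{k+M}=z_{i'}$ with $i'\ge i+M$, and this point has the least value among $z_i,\dots,z_{i'}$. Then Lemma 4.1 and (2.5) give (A2). $\square$

**Corollary 4.1** *If only (CG) and (D) are used, Algorithm 2.1 either stops or converges to a degenerate stationary point. If $H$ is positive definite and only (D) is used, it stops, for every $\eta\in(0,1)$.*

**Proof.** Visits with these methods are finite, so Corollary 2.1 gives the first claim.

For the second, suppose that the sequence is infinite. Late leaving steps are shorter than $\gamma$ and so raise the dimension. Hence there are infinitely many inner iterations. By Corollary 2.1, a late one computes $z=x^*$, and the algorithm stops. This is a contradiction. $\square$

## 5 Worst-case examples

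We now show that the bounds can force conjugate gradients to follow the two-step zigzag of steepest descent [2].

Fix $\eta\in(0,1)$ and put $\Gamma=\eta/\sqrt{1-\eta^2}$, so that (2.4) reads $\|g_C\|>\Gamma\|g_I\|$. Let

$$a=2\Gamma,\qquad h=2a^2+4a,\qquad q=1-a^2/h,\qquad v_0=q^{-1/2}>1 .$$

The variables are $(w_1,w_2,y,z)\in\Omega=[0,1]^2\times[-1,1]^2$. With $\xi=y-a(w_1-w_2)$, define

$$\Psi=\tfrac12\xi^2+\tfrac12a^2(w_1^2+w_2^2)+2a(w_1+w_2)^2+\tfrac12\delta z^2-\beta z.\tag{5.1}$$

**Theorem 5.1** *Apply Algorithm 2.1 to (5.1), using (CG) without projected points. There are $C_3,C_4>0$, depending only on $\eta$, with the following properties.*

*(a) Let $\delta=0$ and $\beta=2\varepsilon$, with $\varepsilon>0$ small. Then $T(\varepsilon)\ge C_3/\varepsilon$ for some $x^0$.*

*(b) Let $\beta=0$, with $\delta>0$ small. Then $H$ is positive definite, $\mu=\delta$, and $\|H\|$ does not depend on $\delta$. For some $x^0$ the sequence is infinite and $\Delta_{3j}\ge(1-C_4\mu)^j\Delta_0$ for all $j$.*

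**Proof.** Put $\zeta=\beta-\delta z$. Then

$$\nabla\Psi=\big(-a\xi+a^2w_1+4a(w_1+w_2),\ \ a\xi+a^2w_2+4a(w_1+w_2),\ \ \xi,\ \ -\zeta\big).$$

For the moment, ignore all bounds except $w\ge0$. The iteration then acts on $(w,y,\zeta)$. It commutes with positive scalings and with the reflection $(w_1,w_2,y)\mapsto(w_2,w_1,-y)$.

We follow three iterations from $w=0$, $y=v$, $\zeta=1$, taking $\delta=0$ and $v$ near $v_0$. Write $r=qv$, so that $1/r=v_0$ when $v=v_0$.

*First iteration.* The gradient is $(-av,av,v,-1)$. Since $2v>\sqrt{v^2+1}$, the test (2.4) holds. The leaving step gives $w_1=av/h$ and $\xi=r$.

*Second iteration.* The gradient is $(0,ar+4aw_1,r,-1)$, so $g_C=0$. The first conjugate gradient direction is $(0,0,-r,1)$, with steplength $1+r^{-2}$. The step gives $\xi=-1/r$.

*Third iteration.* With $\sigma=a(r+1/r)$, the gradient is

$$(\sigma,\ -a/r+4a^2v/h,\ -1/r,\ -1).$$

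At $v=v_0$, its second component has modulus $av_0\cdot2a^2/h<\Gamma av_0<\Gamma\sigma$. So (2.4) fails strictly. The conjugate gradient coefficient is

$$\beta_1=\frac{\sigma^2+r^{-2}+1}{r^2+1}=\frac{a\sigma+1/r}{r},$$

and the new direction is $p_1=(-\sigma,0,-a\sigma,1+\beta_1)$. Along it, $\xi$ is constant. When $w_1$ reaches zero the gradient is $(a/r,-a/r,-1/r,-1)$, whose product with $p_1$ is $-(1+\beta_1)<0$. So the bound stops the step, at $w=0$ and $y=-1/r$.

All these decisions rest on strict inequalities. Hence the same three steps occur for $(v,\delta)$ near $(v_0,0)$, and they depend smoothly on $(v,\delta)$. They lead to $w=0$ and $y/\zeta=-V(v,\delta)$, where $V(v,0)=1/(qv)$.

We have $V(v_0,0)=v_0$ and $\partial_vV(v_0,0)=-1$. The implicit function theorem therefore gives solutions $v_\delta\to v_0$ of $V(v_\delta,\delta)=v_\delta$.

Start at $w=0$, $y=v_\delta\zeta$, with $\zeta>0$. The cycle then repeats up to reflection and scaling. Each cycle raises $z$ monotonically by $Z_\delta\zeta$, where $Z_\delta\to Z_0>0$ as $\delta\to0$. It multiplies $\zeta$ by $1-\delta Z_\delta$, and it keeps $w$ and $y$ of size $O(\zeta)$.

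(a) Start at $z=0$. Here $\zeta=2\varepsilon$ throughout, so for small $\varepsilon$ the ignored bounds play no role during at least $1/(2Z_0\varepsilon)-1$ cycles. Meanwhile $z$ is free and $\pi_k\ge2\varepsilon$.

(b) The statements about $H$ hold because its $(w,y)$ block is positive definite and independent of $\delta$. Start at $z=-1/2$, so that $\zeta=\delta/2$. For small $\delta$ the ignored bounds are never reached. Up to reflection, $x^{3j}=(1-\delta Z_\delta)^jx^0$. Hence $\Delta_{3j}=(1-\delta Z_\delta)^{2j}\Delta_0$. $\square$

In (a), $H$ and $\Omega$ do not depend on $\varepsilon$. So the order $1/\varepsilon$ given by Theorem 3.1(a) and Corollary 3.1 is exact, and no logarithmic bound uniform in $b$ holds for all singular $H$. Part (b) shows that, for fixed $\eta$ and $n=4$, the ratio $\mu/L$ in (2.7) cannot be replaced by a quantity of larger order, such as $\sqrt{\mu/L}$.

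## 6 Conclusions

(a) With the inner methods of Section 4, the leaving strategy of [4] gives linear convergence of the whole sequence for every quadratic that is bounded below on the box. The limit is stationary but need not be a local minimizer. The constant $C$ in Theorem 2.1 depends on the problem and on the run.

(b) On bounded boxes of fixed dimension, with conjugate gradient or direct steps, the number of iterations is $O(1/\varepsilon)$ regardless of the conditioning. Four variables suffice to attain this order. We have not tried to optimize the dependence on $n$, and we do not know whether the exponent $3/2$ in Theorem 3.1(c) is exact.

(c) Capped gradient methods with retards make uniform progress on indefinite quadratics without line searches. We leave open whether the cap and the restart can be removed from Theorem 4.1.
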